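\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\fin}{\hfill$\diamond$\vskip12pt}

\begin{document}
\title{Optimal Control of Steady Planar Asymmetric Fluids with Discontinuous Density and Large Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the boundary control problem of Mallea-Zepeda, Ortega-Torres and Villamizar-Roa for a planar stationary micropolar fluid with zero flux through each boundary component. The density is a function $\eta$ of the stream function, and we allow $\eta$ to be any bounded nonnegative Borel function. If the viscous form is coercive, weak solutions exist for data of any size, and so do optimal solutions when the controls are bounded or penalized. Coercivity holds for all viscosities when the slip boundary is empty or bounds convex obstacles. Examples show that the a priori estimate can fail without coercivity or without the flux condition. We then derive first-order optimality conditions. They need no further hypothesis if $\eta\in C^1$, or if there are no body forces and the cost does not involve the density. Otherwise we assume that, along the streamlines on which $\eta$ is not $C^1$, the data are Lipschitz, the stagnation points are nondegenerate and the boundary is crossed transversally. If, in addition, both controls can be varied freely on a common arc, the conditions are qualified and the adjoint state is unique, whatever the viscosities and the size of the data.
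\end{abstract}

\section{Introduction}
When streams of different fluids meet, the density jumps across the streamlines that separate them. A control theory for such flows has to admit discontinuous densities, and it should not be confined to slow motions. We address both points for micropolar (asymmetric) fluids \cite{Eringen,Luk}. In a bounded connected domain $\Omega\subset\R^2$ with boundary $\Gamma$ of class $C^2$, the velocity $\bu$, the microrotation $w$, the density $\rho$ and the pressure $p$ of a steady flow satisfy
\begin{equation}\label{sys}
\left\{\begin{array}{rcl}
-\mu_1\Delta\bu+\rho(\bu\cdot\nabla)\bu+\nabla p&=&2\mu_r\rot w+\rho{\bf f},\\
-\mu_2\Delta w+\rho\,\bu\cdot\nabla w+4\mu_rw&=&2\mu_r\rot\bu+\rho{\rm g},\\
\dv(\rho\bu)\ =\ \dv\bu&=&0.
\end{array}\right.
\end{equation}
Here $\mu,\mu_r,\mu_2>0$, $\mu_1=\mu+\mu_r$, $\rot\bu=\partial_1u_2-\partial_2u_1$ and $\rot w=[\partial_2w,-\partial_1w]$.

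For the Navier--Stokes equations, Frolov \cite{Frolov} constructed solutions with $\rho=\eta(\psi)$, where $\psi$ is the stream function and $\eta$ is H\"older continuous. Santos \cite{Santos}, and He and Liao \cite{HeLiao} for variable viscosity, treated bounded profiles $\eta$. Illarionov \cite{Ill} introduced the associated boundary control problem. For (\ref{sys}) with Dirichlet conditions, Vitoriano e Silva \cite{Vit} proved existence when the viscosities are large compared with the boundary values of $w$.

Our starting point is the paper of Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV}. Let $\Gamma_2$ be a union, possibly empty, of components of $\Gamma$. Let $\Gamma_0$ be a closed arc of $\Gamma_D=\Gamma\setminus\Gamma_2$, and put $\Gamma_1=\Gamma_D\setminus\Gamma_0$ and $\Gamma_3=\Gamma\setminus\Gamma_0$. The boundary conditions are
\begin{equation}\label{bc}
\begin{gathered}
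\bu=\bu_0,\quad w=w_0,\quad \rho=\rho_0\ \mbox{ on }\Gamma_0,\qquad \bu=\bg_1\ \mbox{ on }\Gamma_1,\qquad w=g_2\ \mbox{ on }\Gamma_3,\\
\bu\cdot\bn=0,\quad [D(\bu)\bn+\alpha\bu]_{\rm tang}=0\ \mbox{ on }\Gamma_2.
\end{gathered}
\end{equation}
Here $\bn$ is the outer normal, $D(\bu)$ is the symmetric gradient, $\alpha\ge0$, and $\bu_0\cdot\bn$ has a strict sign a.e. on $\Gamma_0$. The controls are $\bg_1$ and $g_2$. Throughout, the flux through each component of $\Gamma$ is zero. This is necessary for a stream function to exist, and so it is implicit in \cite{MOV}.

In \cite[Theorems 2 and 3]{MOV}, weak and optimal solutions are obtained for continuous positive $\eta$ under the restriction
\begin{equation}\label{old}
2\mu_1>C\,(\sup\eta)\,\|w\|_{H^{1/2}(\Gamma)}+C\mu_r,\qquad \mu_2>C\mu_r.
\end{equation}
An optimality system is derived for $\eta\in C^1(\R)$ \cite[Theorem 6]{MOV}. The multiplier $\lambda_0$ of the cost is shown to be nonzero when the viscosities are large compared with the forces and the optimal state \cite[Corollary 1]{MOV}. We improve these results in three respects.
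\begin{enumerate}
\item Weak and optimal solutions exist for data of any size and every bounded Borel $\eta\ge0$, provided the viscous form is coercive (Theorems \ref{exist} and \ref{optimal}). This condition does not involve the data and is weaker than (\ref{old}). It holds for all viscosities if $\Gamma_2$ is empty or bounds convex obstacles. The a priori estimate can fail without it, and also without the flux condition (Proposition \ref{examples}).
\item An optimality system holds for bounded Borel $\eta$ (Theorem \ref{Lagrange}). Nothing more is assumed if $\eta\in C^1$, or if the body forces vanish and the cost does not contain $\rho$. In the other cases we impose a local regularity and transversality condition (T) on the streamlines where $\eta$ is not $C^1$.
\item Under the same hypotheses, $\lambda_0=1$ and the adjoint state is unique whenever both controls are free on some arc of $\Gamma_1$, however short (Theorem \ref{normal}). There is no restriction on the viscosities or on the size of the data.
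\end{enumerate}

The penalty method of \cite{MOV} differentiates $\eta$. We use instead the identity $\rho\bu=\rot H(\psi)$, where $H'=\eta$. It makes the convective terms Jacobians, and an integration by parts familiar from compensated compactness leaves only the Lipschitz function $H$. The state equations turn out to be differentiable at the optimal state, though not necessarily near it. We therefore obtain the multipliers from a fixed point theorem, following an idea of Halkin \cite{Halkin}.

Excluding $\lambda_0=0$ by unique continuation is a classical device in flow control; see \cite{Fursikov}. The continuation theorems for the Stokes system in \cite{FL} and for the adjoint micropolar system in \cite{BT} assume locally bounded coefficients. Our state is only $H^1$ up to the controlled boundary, so we prove a planar version with unbounded coefficients (Lemma \ref{uc}). Among later works, \cite{Bar} studies a related control problem for the Stokes system with variable density and viscosity. We know of no earlier optimality system for these models with discontinuous $\eta$.

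Section 2 fixes the notion of solution and the control problem. Sections 3 and 4 contain the existence results, and Section 5 the optimality conditions.

\section{Statement of the Problem}
\subsection{Function Spaces}
We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ when $q=2$. Let ${\bf H}_\sigma$ be the space of solenoidal fields in ${\bf H}^1(\Omega)$ that are tangent to $\Gamma_2$ and have zero flux through each component of $\Gamma$. Let $\tilde{\bf H}_\sigma$ consist of those that vanish on $\Gamma_D$. The spaces
$$\mathbb H={\bf H}_\sigma\times H^1(\Omega),\qquad \V=\tilde{\bf H}_\sigma\times H^1_0(\Omega)$$
carry the $H^1$ norm. Their elements $U=[\bu,w]$ and $V=[\bv,z]$ have three components, and a repeated index $i$ is summed over them. We put $\bF=[{\bf f},{\rm g}]$ and assume $\bF\in L^2(\Omega)^3$.

The space $H^{1/2}_{00}(\Gamma_k)$ consists of the elements of $H^{1/2}(\Gamma)$ that vanish outside $\Gamma_k$. It carries the norm $\|\cdot\|_{\Gamma}$ and the inner product $(\cdot,\cdot)_\Gamma$ of $H^{1/2}(\Gamma)$.

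Fix $x_0\in\Gamma_0$. Each $\bu\in{\bf H}_\sigma$ has a unique stream function $\psi=N\bu\in H^2(\Omega)$ with $\rot\psi=\bu$ and $\psi(x_0)=0$, and $N$ is a bounded operator. On each component $\gamma_j$ of $\Gamma_2$, $\psi$ equals a constant $\psi_j$.

If $\bu=\bu_0$ on $\Gamma_0$, then $\psi|_{\Gamma_0}$ is strictly monotone and depends only on $\bu_0$. Given a bounded Borel function $\rho_0\ge0$, we extend $\rho_0\circ(\psi|_{\Gamma_0})^{-1}$ to a bounded Borel function
$$\eta:\R\to[0,M],\quad M>0,\qquad\mbox{and we put}\quad H(t)=\int_0^t\eta(s)\,ds.$$
We recall that $\nabla\psi=0$ a.e. on the preimage under $\psi$ of a null set, and that $\nabla H(\psi)=\eta(\psi)\nabla\psi$ a.e. \cite{MM}.

Where the fluid is at rest on a level at which $\eta$ jumps, we allow intermediate densities, in the manner of Filippov. Let $\eta_-\le\eta\le\eta_+$ be the lower and upper semicontinuous envelopes of $\eta$, and set
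$$\mathcal R(\psi)=\{\rho\in L^\infty(\Omega):\ \rho\nabla\psi=\nabla H(\psi),\ \ \eta_-(\psi)\le\rho\le\eta_+(\psi)\ \mbox{ a.e.}\}.$$
This set is convex and contains $\eta(\psi)$. Its elements equal $\eta(\psi)$ a.e. on $\{\bu\ne0\}$. If $\eta$ is continuous, as in \cite{MOV}, then $\mathcal R(\psi)=\{\eta(\psi)\}$. For $\rho\in\mathcal R(\psi)$ we have $\rho\bu=\rot H(\psi)$. Hence $\dv(\rho\bu)=0$, and the normal trace of $\rho\bu$ on $\Gamma_0$ is $\rho_0\bu_0\cdot\bn$.

\begin{lemma}\label{closed}
If $\psi^k\rightharpoonup\psi$ in $H^2(\Omega)$, $\rho^k\in\mathcal R(\psi^k)$ and $\rho^k\to\rho$ weakly$^*$ in $L^\infty(\Omega)$, then $\rho\in\mathcal R(\psi)$.
\end{lemma}
\textit{Proof.} We have $\psi^k\to\psi$ uniformly and $\nabla\psi^k\to\nabla\psi$ in $L^2$, so $\rho\nabla\psi=\nabla H(\psi)$. For measurable $E\subset\Omega$, Fatou's lemma gives $\int_E\rho\le\limsup\int_E\eta_+(\psi^k)\le\int_E\eta_+(\psi)$. The lower bound is proved in the same way.\fin

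\subsection{Definition of Weak Solution}
Define
\begin{align*}
Q(U,V)={}&2\mu_1(D(\bu),D(\bv))+2\alpha\mu_1\int_{\Gamma_2}\bu\cdot\bv+\mu_2(\nabla w,\nabla z)+4\mu_r(w,z)\\
&-2\mu_r(\rot w,\bv)-2\mu_r(\rot\bu,z),\\
B(\sigma;U,V)={}&\int_\Omega(\rot\sigma\cdot\nabla U_i)V_i.
\end{align*}
For $U\in\mathbb H$ and $\rho\in L^\infty(\Omega)$, let $\mathcal A(U,\rho)\in\V'$ be given by
$$\langle\mathcal A(U,\rho),V\rangle=Q(U,V)+B(H(N\bu);U,V)-(\rho\bF,V).$$
By \emph{boundary data} we mean a pair $[\bu_b,w_b]\in{\bf H}^{1/2}(\Gamma_D)\times H^{1/2}(\Gamma)$ such that $\bu_b$ has zero flux through each component of $\Gamma_D$. In (\ref{bc}) we take $\bu_b=\bu_0+\bg_1$ and $w_b=w_0+g_2$, each summand lying in the corresponding space $H^{1/2}_{00}$.

\begin{definition}
A weak solution is a pair $[U,\rho]$ with $U=[\bu,w]\in\mathbb H$ and $\rho\in\mathcal R(N\bu)$ such that $\bu=\bu_b$ on $\Gamma_D$, $w=w_b$ on $\Gamma$, and $\mathcal A(U,\rho)=0$.
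\end{definition}
For continuous $\eta$ this is \cite[Definition 1]{MOV}.

\begin{lemma}\label{jac}
Let $\sigma\in W^{1,4}(\Omega)$ be equal to a constant $\sigma_j$ on each $\gamma_j$. For $U\in\mathbb H$ and $V\in\V$,
\begin{equation}\label{jacid}
B(\sigma;U,V)=-B(\sigma;V,U)=\int_\Omega\sigma\rot U_i\cdot\nabla V_i-\sum_j\sigma_j\,\ell_j(U,V),
\end{equation}
where $\ell_j(U,V)=\langle\rot U_i\cdot\bn,V_i\rangle_{\gamma_j}$ is a bounded bilinear form. In particular,
$$|B(\sigma;U,V)|\le C\|\sigma\|_\infty\|U\|_{H^1}\|V\|_{H^1}.$$
\end{lemma}
\textit{Proof.} The field $\rot\sigma\in L^4$ is solenoidal and tangent to $\Gamma_2$, and $U_iV_i\in W^{1,4/3}$ vanishes on $\Gamma_D$. This gives the first equality. For the second, note that $\rot\sigma\cdot\nabla U_i=-\nabla\sigma\cdot\rot U_i$, and apply Green's formula to the solenoidal field $\rot U_i\in L^2$ and the function $\sigma V_i\in H^1$.\fin

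It follows that
\begin{equation}\label{weakB}
B(H(\psi^k);U^k,V)\to B(H(\psi);U,V)\qquad\forall V\in\V
\end{equation}
whenever $U^k\rightharpoonup U$ in $\mathbb H$ and the stream functions $\psi^k$ converge weakly to $\psi$ in $H^2$.

The next lemma is Hopf's construction \cite[Chapter IX]{Galdi}, with the microrotation cut off as well.

\begin{lemma}\label{hopf}
Let $R,\varepsilon>0$. Boundary data of norm at most $R$ have an extension $U^\varepsilon=[\bu^\varepsilon,w^\varepsilon]\in\mathbb H$ such that $\|U^\varepsilon\|_{H^1}\le C(R,\varepsilon)$ and
$$\big\||\bv|\,|U^\varepsilon|\big\|\le\varepsilon\|\bv\|_{H^1}\qquad\forall\bv\in\tilde{\bf H}_\sigma.$$
\end{lemma}
\textit{Proof.} Take an extension $U^e=[\bu^e,w^e]\in\mathbb H$ of norm at most $CR$. For small $s>0$, Hopf's function $\theta_s\in C^2(\overline\Omega;[0,1])$ equals $1$ near $\Gamma_D$, vanishes at distance greater than $s$ from $\Gamma_D$, and satisfies $|\nabla\theta_s|\le s/\dist(\cdot,\Gamma_D)$. Let $\tilde\theta_s$ be the analogous function for the whole of $\Gamma$, and put $U^\varepsilon=[\rot(\theta_sN\bu^e),\tilde\theta_sw^e]$. By the inequalities of Hardy and H\"older,
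$$\big\||\bv|\,|U^\varepsilon|\big\|\le Cs\|N\bu^e\|_\infty\|\bv\|_{H^1}+Cs^{1/8}\|U^e\|_8\|\bv\|_4\le CRs^{1/8}\|\bv\|_{H^1}.$$
It remains to choose $s=s(R,\varepsilon)$.\fin

\subsection{Statement of the Boundary Control Problem}
Let $\mathcal U_1\subset{\bf H}^{1/2}_{00}(\Gamma_1)$ and $\mathcal U_2\subset H^{1/2}_{00}(\Gamma_3)$ be nonempty, closed and convex, and let $\bu_0+\bg_1$ satisfy the flux condition for every $\bg_1\in\mathcal U_1$. The admissible set $\mathcal S_{ad}$ consists of the weak solutions $[U,\rho]$ with controls $[\bg_1,g_2]\in\mathcal U_1\times\mathcal U_2$. The controls are determined by the trace of $U$. Given $\bu_d,w_d,\rho_d\in L^2$ and $\beta_1,\dots,\beta_6\ge0$, put
\begin{align*}
J[U,\rho]={}&\frac{\beta_1}2\|\rot\bu\|^2+\frac{\beta_2}2\|\bu-\bu_d\|^2+\frac{\beta_3}2\|w-w_d\|^2+\frac{\beta_4}2\|\rho-\rho_d\|^2\\
&+\frac{\beta_5}2\|\bg_1\|_\Gamma^2+\frac{\beta_6}2\|g_2\|_\Gamma^2.
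\end{align*}
The control problem is
\begin{equation}\label{P}
\mbox{minimize } J \mbox{ over }\mathcal S_{ad}.
\end{equation}
We measure the controls by their zero extensions so that the control spaces are complete. Section 5 applies without change to the norms of $H^{1/2}(\Gamma_1)$ and $H^{1/2}(\Gamma_3)$ used in \cite{MOV}.

\section{Existence of Weak Solutions}
\subsection{Linearized Problem}
The existence theorems use the coercivity condition
\begin{equation}\label{coer}
Q(V,V)\ge\nu\|V\|_{H^1}^2\quad\forall V\in\V,\qquad\mbox{for some }\nu>0.
\end{equation}
Let $\kappa$ be the curvature of $\Gamma$, taken positive when $\Omega$ is a disc.

\begin{lemma}\label{coerlem}
Condition (\ref{coer}) holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\mu_r\kappa\le\mu_1\alpha$ on $\Gamma_2$. This is true for all viscosities if $\Gamma_2$ is empty or bounds convex obstacles.
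\item[(ii)] $2\mu_1\mu_2>C_0^2\mu_r^2$, where $C_0$ satisfies $2|(\rot\bv,z)|\le C_0\|D(\bv)\|\|\nabla z\|$ on $\V$.
\end{enumerate}
\end{lemma}
The constant $C$ in (\ref{old}) bounds the same coupling term, so (\ref{old}) implies (ii).

\medskip\noindent\textit{Proof.} On $\V$ we have $(\rot z,\bv)=(z,\rot\bv)$ and, by \cite[Theorem 3.1.1.1]{Gris},
$$2\|D(\bv)\|^2=\|\rot\bv\|^2-2\int_{\Gamma_2}\kappa|\bv|^2.$$
Therefore
$$Q(V,V)=2\mu\|D(\bv)\|^2+\mu_r\|\rot\bv-2z\|^2+\mu_2\|\nabla z\|^2+2\int_{\Gamma_2}(\mu_1\alpha-\mu_r\kappa)|\bv|^2,$$
and Korn's inequality settles case (i). In case (ii), use
$$Q(V,V)\ge2\mu_1\|D(\bv)\|^2+\mu_2\|\nabla z\|^2-2C_0\mu_r\|D(\bv)\|\|\nabla z\|.$$\fin

Assume (\ref{coer}), let the boundary data and $\bF$ have norms at most $R$, and take $\varepsilon=\nu/(2M)$ in Lemma \ref{hopf}. Given $\hat V=[\hat\bv,\hat z]\in\V$, put $\psi=N(\bu^\varepsilon+\hat\bv)$ and let $\rho\in\mathcal R(\psi)$. We look for $\hat U\in\V$ such that
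\begin{equation}\label{lin}
Q(U^\varepsilon+\hat U,V)+B(H(\psi);U^\varepsilon+\hat U,V)=(\rho\bF,V)\qquad\forall V\in\V.
\end{equation}

\begin{lemma}\label{linlem}
Problem (\ref{lin}) has a unique solution $\hat U=T(\hat V,\rho)$. It is affine in $\rho$, and there is a constant $C_R$, independent of $\hat V$ and $\rho$, such that
\begin{equation}\label{half}
\|\hat U\|_{H^1}\le C_R+\tfrac12\|\hat V\|_{H^1}.
\end{equation}
\end{lemma}
\textit{Proof.} The Lax--Milgram theorem applies by (\ref{coer}) and (\ref{jacid}). Take $V=\hat U$. Since $|\rot H(\psi)|\le M(|\bu^\varepsilon|+|\hat\bv|)$,
$$|B(H(\psi);U^\varepsilon,\hat U)|=|B(H(\psi);\hat U,U^\varepsilon)|\le M\big(\|U^\varepsilon\|_4^2+\varepsilon\|\hat V\|_{H^1}\big)\|\hat U\|_{H^1}.$$
The terms $Q(U^\varepsilon,\hat U)$ and $(\rho\bF,\hat U)$ are bounded by a constant times $\|\hat U\|_{H^1}$, and (\ref{half}) follows.\fin

\subsection{Weak Solutions}
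We use the Kakutani--Fan--Glicksberg theorem \cite{Fan} in the following form. A set-valued map of a closed ball of a separable Hilbert space into itself has a fixed point if its values are nonempty and convex and its graph is weakly sequentially closed.

\begin{theorem}\label{exist}
Assume (\ref{coer}), and let $\eta:\R\to[0,M]$ be a Borel function. For all boundary data and every $\bF\in L^2(\Omega)^3$ there is a weak solution. If the boundary data and $\bF$ have norms at most $R$, then every weak solution satisfies
\begin{equation}\label{apriori}
\|U\|_{H^1}\le C(\Omega,\Gamma_2,\alpha,\mu,\mu_r,\mu_2,M,R).
\end{equation}
\end{theorem}
\textit{Proof.} By Lemma \ref{linlem}, the map
$$\hat V\mapsto\{T(\hat V,\rho):\ \rho\in\mathcal R(N(\bu^\varepsilon+\hat\bv))\}$$
has nonempty convex values and sends the ball of radius $2C_R$ in $\V$ into itself. Its graph is weakly sequentially closed: extract a weak$^*$ limit of the densities, and use Lemma \ref{closed} and (\ref{weakB}) to pass to the limit in (\ref{lin}). So there is a fixed point $\hat U$, and $U^\varepsilon+\hat U$, with the corresponding density, is a weak solution.

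Conversely, if $[U,\rho]$ is a weak solution, then (\ref{half}) holds with $\hat V=\hat U=U-U^\varepsilon$. This gives (\ref{apriori}).\fin

\subsection{The Role of the Hypotheses}
Neither (\ref{coer}) nor the flux condition can simply be dropped from the estimate (\ref{apriori}). The second fact distinguishes micropolar fluids from planar Navier--Stokes flows, for which Korobkov, Pileckas and Russo \cite{KPR} obtained a priori bounds with arbitrary fluxes. The examples concern the estimate only; we do not know whether existence can fail for positive densities.

\begin{prop}\label{examples}
Let $\bF=0$. In each of the following cases the solutions with the given boundary data form an unbounded subset of $H^1$.
\begin{enumerate}
\item[(i)] $\Omega=\{1<|x|<2\}$, $\Gamma_2=\{|x|=2\}$, $\alpha=0$, the boundary data vanish, $\eta$ is arbitrary, $\mu_r>\mu/3$, and $\mu_2$ is suitably chosen.
\item[(ii)] $\Gamma_2=\emptyset$, $\rho=1$, $\bu=-x/|x|^2$ and $w=0$ on $\Gamma$, and the annulus $\Omega$ and the viscosities are suitably chosen.
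\end{enumerate}
\end{prop}
\textit{Proof.} Put $\omega=\rot\bu$ and $q=\mu_1\omega-2\mu_rw$. When ${\bf f}=0$, the first equation in (\ref{sys}) reads
\begin{equation}\label{qeq}
\rot q+\nabla p=-\rho(\bu\cdot\nabla)\bu.
\end{equation}
Let $r=|x|$, and let ${\bf e}$ be the unit azimuthal vector.

(i) Let $w\in H^1_0(\Omega)$ be the radial solution of $-\mu_2\Delta w+(4\mu\mu_r/\mu_1)w=2\mu_r$. Let $\bu=v(r){\bf e}$ satisfy $v(1)=0$ and $\omega=1+2\mu_rw/\mu_1$. Then $q$ is constant, $\bu\cdot\nabla w=0$, and the right side of (\ref{qeq}) is a gradient for any radial $\rho$. Hence every multiple of $[\bu,w]$, with its density, solves (\ref{sys}).

The Navier condition is $\omega(2)=v(2)$, that is, $\int_\Omega\omega=4\pi$. This integral is continuous in $\mu_2$. It tends to $3\pi$ as $\mu_2\to\infty$, and to $3\pi(1+\mu_r/\mu)>4\pi$ as $\mu_2\to0$. So the condition holds for some $\mu_2$.

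(ii) For $\bu=-x/r^2+v(r){\bf e}$ and $w=w(r)$, system (\ref{sys}) reduces to the linear equations
$$q'=-\omega/r,\qquad -\mu_2\Delta w-w'/r=2\mu_r(\omega-2w).$$
Take $\mu=1/k$, $\mu_r=k$, $\mu_2=4k^2$ and $r=ks$. In the variable $s$ we get
\begin{equation}\label{ode}
q'=-\frac\omega s,\qquad -4\Delta w-\frac{w'}{k^2s}=\frac{2\mu_r}{\mu_1}(q-2\mu w),\qquad \omega=\frac{q+2\mu_rw}{\mu_1}.
\end{equation}
It suffices to find $k$, $s_0<s_1$ and a nonzero solution with $w(s_0)=w(s_1)=\int_{s_0}^{s_1}\omega s\,ds=0$. Indeed, $v$ can then be chosen to vanish on both circles, and $[v,w]$ can be multiplied by any constant. The solutions with $w(s_0)=0$ form a plane. We must show that the determinant $d(s_1)$ of the two remaining conditions on this plane changes sign.

As $k\to\infty$, the coefficients of (\ref{ode}) converge, and the limit system is
$$\omega=2w,\qquad q=-2\Delta w,\qquad(\Theta-2)\Theta^2w=s^2w,\qquad\mbox{where }\Theta=s\,d/ds.$$
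It has Frobenius solutions $w_1=1+O(s^2\log s)$, $w_2=s^2+O(s^4)$ and $w_3\sim\log s$ at $s=0$. For $j=1,2$ we have $\int_0^sw_jt\,dt=(\Theta-2)\Theta w_j$. In the basis $w_j-w_j(s_0)w_3/w_3(s_0)$, $j=1,2$, the determinant of the limit system therefore converges, as $s_0\to0$, to
$$2(\Theta-2)W(s_1),\qquad W=w_1\Theta w_2-w_2\Theta w_1.$$
Differentiation gives $(\Theta-2)^2\Theta W=-s^2W$, and $W\sim2s^2$. Hence
$$W=2s^2\sum_{n\ge0}\frac{(-s^2/8)^n}{n!^2(n+1)!},\qquad 2(\Theta-2)W=-s^4\sum_{n\ge0}\frac{(-s^2/8)^n}{n!(n+1)!(n+2)!}.$$
The last sum is positive for small $s$. At $s^2=96$ it equals $\frac12-1+\frac12-\frac1{10}+\frac1{100}-\cdots<0$. The sign change persists if we first take $s_0$ small and then $k$ large, keeping the same Cauchy data $[w,w',q]$ at $s_0$.\fin

\section{Existence of an Optimal Solution}
\begin{theorem}\label{optimal}
Assume (\ref{coer}), and let $\eta:\R\to[0,M]$ be a Borel function. Suppose that $\mathcal U_1$ and $\mathcal U_2$ are bounded, or that $\beta_5,\beta_6>0$. Then problem (\ref{P}) has a solution.
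\end{theorem}
\textit{Proof.} By Theorem \ref{exist}, $\mathcal S_{ad}\neq\emptyset$. Along a minimizing sequence $[U^k,\rho^k]$ the controls are bounded, so $U^k$ is bounded in $\mathbb H$ by (\ref{apriori}). For a subsequence, $U^k\rightharpoonup\tilde U$ and $\rho^k\to\tilde\rho$ weakly$^*$. The sets $\mathcal U_1$ and $\mathcal U_2$ are weakly closed. Together with Lemma \ref{closed} and (\ref{weakB}), this shows that $[\tilde U,\tilde\rho]\in\mathcal S_{ad}$. Finally, $J$ is convex and continuous on $H^1\times L^2$, hence weakly lower semicontinuous.\fin

\section{Necessary Optimality Conditions and an Optimality System}
In this section the viscosities are arbitrary and (\ref{coer}) is not assumed. We fix a local solution $[\tilde U,\tilde\rho]$ of (\ref{P}), that is, a minimizer among the admissible pairs with $\|U-\tilde U\|_{H^1}$ small. We write $\tilde U=[\tilde\bu,\tilde w]$ and $\tilde\psi=N\tilde\bu$, and denote the controls by $\tilde\bg_1,\tilde g_2$.

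Let $\Sigma$ be the complement of the largest open subset of $\R$ on which $\eta$ is $C^1$. Put $S=\supp\bF$ if $\beta_4=0$, and $S=\overline\Omega$ if $\beta_4>0$. On the compact set
$$K=\{x\in S:\ \tilde\psi(x)\in\Sigma\}$$
we impose the following \emph{condition} (T). Neighbourhoods are relative to $\overline\Omega$, and $\bn$ is extended to a $C^1$ field.
\begin{enumerate}
\item[(T1)] $\bF$ and $\beta_4\rho_d$ are Lipschitz in a neighbourhood of $K$.
\item[(T2)] $\det\nabla\tilde\bu\ne0$ at each zero of $\tilde\bu$ in $K\cap\Omega$.
\item[(T3)] $|\tilde\bu\cdot\bn|\ge c>0$ a.e. in a neighbourhood of $K\cap\Gamma$.
\end{enumerate}
The condition is void when $K=\emptyset$. This is so if $\eta\in C^1(\R)$, and also, for every $\eta$, if $\bF=0$ and $\beta_4=0$.

Condition (T2) makes sense by interior regularity. In an open set where $\bF$ is bounded, the lower order terms of (\ref{sys}) lie in $L^q$ for all $q<2$. Two applications of the interior estimates for the Stokes and Laplace operators then give
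\begin{equation}\label{reg}
\tilde U\in W^{2,q}_{\rm loc},\qquad p\in W^{1,q}_{\rm loc}\qquad\mbox{for all }q<\infty
\end{equation}
in that set. In particular, $\tilde\psi$ is $C^2$ near $K\cap\Omega$.

Under (T), the zeros of $\tilde\bu$ in $K\cap\Omega$ form a finite set $Z_0$. Let $Z$ consist of $Z_0$ and of one point on each $\gamma_j$ for which $\tilde\psi_j\in\Sigma$. We use variations in
$$\mathbb Y=\{h=[\bv,z]\in\mathbb H:\ h=0\mbox{ on }\Gamma_0,\ N\bv=0\mbox{ on }Z\},\qquad \V_Z=\V\cap\mathbb Y.$$
The space $\V_Z$ has finite codimension in $\V$.

\subsection{Differentiability at the Optimal State}
We assume (T) from now on. For $t>0$ put
$$e_t(x)=\sup_{0<|s|\le t}\left|\frac{H(\tilde\psi(x)+s)-H(\tilde\psi(x))}{s}-\tilde\rho(x)\right|.$$
Then $0\le e_t\le M$. Since $H'=\eta$ outside a null set, and $\tilde\bu=0$ a.e. on the preimage of that set,
\begin{equation}\label{et}
e_t\to0\ \mbox{ as }t\to0,\quad\mbox{a.e. on }\{\tilde\bu\ne0\}\cup\{\tilde\psi\notin\Sigma\}.
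\end{equation}
The next lemma deals with the remaining set.

\begin{lemma}\label{rest}
If $\bF=0$ in an open set $O\subset\Omega$, then $\nabla\tilde U=0$ a.e. on $O\cap\{\tilde\bu=0\}$.
\end{lemma}
\textit{Proof.} Up to a null set, $O\cap\{\tilde\bu=0\}$ coincides with $E=O\cap\{\tilde\bu=0,\ \nabla\tilde\bu=0\}$. It suffices to show that $\tilde w=0$ a.e. on $E$. By (\ref{reg}), almost every point of $E$ is a density point at which $\tilde w$ has a second order Taylor expansion that satisfies the second equation of (\ref{sys}). Take such a point as the origin, and identify $\R^2$ with $\mathbb C$.

Since $\tilde\bu\in C^{1,3/4}$ near $0$, we have $|\tilde\rho(\tilde\bu\cdot\nabla)\tilde\bu|\le C|x|^{5/2}$. With $q=\mu_1\rot\tilde\bu-2\mu_r\tilde w$, equation (\ref{qeq}) gives $|\bar\partial(p-iq)|\le C|x|^{5/2}$. Insert the identity
$$\frac1{x-y}=-\frac1y-\frac x{y^2}-\frac{x^2}{y^3}+\frac{x^3}{y^3(x-y)}$$
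in the Cauchy--Pompeiu formula on a small disc. It shows that $p-iq$ is a holomorphic polynomial of degree at most two, up to $O(|x|^3)$. Hence $q$ is a harmonic polynomial of degree at most two, up to the same error.

On $E$ we have $q=-2\mu_r\tilde w$. As $0$ is a density point of $E$, the Taylor polynomial of $\tilde w$ is harmonic, that is, $\Delta\tilde w(0)=0$. The second equation of (\ref{sys}) now reduces to $4\mu_r\tilde w(0)=0$.\fin

The set $K\cap\{\tilde\bu=0\}$ is null, and Lemma \ref{rest} applies in $\Omega\setminus S$. So (\ref{et}) and dominated convergence give
\begin{equation}\label{key}
\|e_t\nabla\tilde U\|\to0\quad\mbox{as }t\to0.
\end{equation}
This will control the convective terms.

For the forces and the cost we need a field transversal to the streamlines. Cover $K$ by finitely many small relatively open sets on which (T1) holds. On those around interior points take the field $\nabla\tilde\psi/|\nabla\tilde\psi|^2$; we may suppose that they contain no zeros of $\tilde\bu$ outside $Z_0$. On those around boundary points take $\bn^\perp/(\bn^\perp\cdot\nabla\tilde\psi)$, which lies in $H^1\cap L^\infty$ by (T3).

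Let $O_K$ be the union of these sets, so that $\tilde\bu\ne0$ a.e. in $O_K$. A partition of unity yields a field $X$ and a smooth function $\chi$, both with compact support in $O_K$, such that
$$X\cdot\nabla\tilde\psi=\chi,\qquad\chi=1\mbox{ near }K,\qquad X\cdot\bn=0\mbox{ on }\Gamma.$$
Put $d=\min\{1,\dist(\cdot,Z_0)\}$. Away from $Z_0$ we have $X\in H^1\cap L^\infty$. Near $Z_0$, condition (T2) gives $|X|\le C/d$ and $|\nabla X|\le C/d^2$. Therefore
\begin{equation}\label{Xint}
X\in L^{3/2},\qquad d^{3/4}X\in L^4,\qquad d^{3/4}\nabla X\in L^{3/2}.
\end{equation}
If $K=\emptyset$, we take $X=0$ and $\chi=0$.

Fix a smooth function $\chi_1$ with compact support in $O_K$ and equal to $1$ near $\supp X$. Put $|F|_*=\|F\|_1+\|\chi_1F\|_{H^1}$. Let $F$ be a scalar function that vanishes outside $S$ and has $|F|_*<\infty$, and let $\delta\in H^2(\Omega)$ vanish on $Z_0$. We define
\begin{equation}\label{Peta}
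P_\eta(\delta,F)=\int_S(1-\chi)\,\eta'(\tilde\psi)\,\delta F-\int_\Omega\tilde\rho\,\dv(\delta FX).
\end{equation}
The first integral involves $\eta'$ only on a compact subset of $\R\setminus\Sigma$. We define $P_{\eta^2}$ in the same way, with $\eta^2$ and $\tilde\rho^2$ in place of $\eta$ and $\tilde\rho$.

\begin{lemma}\label{dens}
We have $|P_\eta(\delta,F)|\le C\|\delta\|_{W^{1,8}}|F|_*$. As $\|\delta\|_{H^2}\to0$,
$$\sup_{\rho\in\mathcal R(\tilde\psi+\delta)}\left|\int_\Omega(\rho-\tilde\rho)F-P_\eta(\delta,F)\right|\le o(\|\delta\|_{H^2})\,|F|_*.$$
The same holds with $\rho^2-\tilde\rho^2$ and $P_{\eta^2}$.
\end{lemma}
\textit{Proof.} By Morrey's inequality and (\ref{Xint}),
\begin{equation}\label{weights}
|\delta|\le C\|\delta\|_{W^{1,8}}\,d^{3/4},\qquad\|d^{3/4}\dv(FX)\|_{4/3}\le C|F|_*.
\end{equation}
Also $\|FX\cdot\nabla\delta\|_1\le\|X\|_{3/2}\|\chi_1F\|_6\|\nabla\delta\|_6$. This proves the first assertion.

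On $S\cap\supp(1-\chi)$ we have $\rho=\eta(\tilde\psi+\delta)$ for small $\delta$. There $\rho-\tilde\rho=\eta'(\tilde\psi)\delta+o(\|\delta\|_\infty)$ uniformly, which accounts for the first term of (\ref{Peta}).

For the rest, put $\sigma=H(\tilde\psi+\delta)-H(\tilde\psi)$. Then $\nabla\sigma=(\rho-\tilde\rho)\nabla\tilde\psi+\rho\nabla\delta$, and multiplication by $X$ gives
$$\chi(\rho-\tilde\rho)=X\cdot\nabla\sigma-\rho X\cdot\nabla\delta.$$
Multiply by $F$ and integrate by parts. There is no term on $\Gamma$, because $X\cdot\bn=0$. There is none at $Z_0$ either: since $|\sigma X|\le Cd^{-1/4}$, a cutoff at distance $r$ from $Z_0$ causes an error of at most $Cr^{1/4}\|\chi_1F\|_4$. We obtain
$$\int\chi(\rho-\tilde\rho)F+\int\tilde\rho\dv(\delta FX)=-\int(\sigma-\tilde\rho\delta)\dv(FX)-\int(\rho-\tilde\rho)FX\cdot\nabla\delta.$$

With $t=\|\delta\|_\infty$ we have $|\sigma-\tilde\rho\delta|\le e_t|\delta|$. By (\ref{weights}), the first integral on the right is at most $C\|e_t\|_{L^4(O_K)}\|\delta\|_{H^2}|F|_*$, and $\|e_t\|_{L^4(O_K)}\to0$ by (\ref{et}).

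For the second integral, let $\delta\to0$ along a sequence. Every weak$^*$ limit $\rho^*$ of the densities satisfies $\rho^*\nabla\tilde\psi=\nabla H(\tilde\psi)$. Hence $\rho\to\tilde\rho$ weakly$^*$ in $L^\infty(O_K)$, and this convergence is uniform on compact subsets of $L^1(O_K)$. By Rellich's theorem and $X\in L^{3/2}$, the functions $FX\cdot\nabla\delta/\|\delta\|_{H^2}$ with $|F|_*\le1$ lie in such a subset. This proves the expansion.

The argument used only that $\rho$ is bounded, that $\rho\nabla\psi=\eta(\psi)\nabla\psi$, and that $\rho=\eta(\psi)$ where $\psi\notin\Sigma$, for $\psi=\tilde\psi+\delta$. The pair $\rho^2,\eta^2$ has the same properties.\fin

For $h=[\bv,z]\in\mathbb Y$ and $V\in\V$, put $\delta=N\bv$ and define
\begin{align}
\langle Lh,V\rangle={}&Q(h,V)+B(H(\tilde\psi);h,V)+\int_\Omega\tilde\rho\,\delta\rot\tilde U_i\cdot\nabla V_i\nonumber\\
&-\sum_j\eta(\tilde\psi_j)\,\delta_j\,\ell_j(\tilde U,V)-P_\eta(\delta,\bF\cdot V),\label{L}\\
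J'_Uh={}&\beta_1(\rot\tilde\bu,\rot\bv)+\beta_2(\tilde\bu-\bu_d,\bv)+\beta_3(\tilde w-w_d,z)\nonumber\\
&+\tfrac12P_{\eta^2}(\delta,\beta_4)-P_\eta(\delta,\beta_4\rho_d),\nonumber\\
J'h={}&J'_Uh+\beta_5(\tilde\bg_1,\bv|_{\Gamma_1})_\Gamma+\beta_6(\tilde g_2,z)_\Gamma.\nonumber
\end{align}

\begin{prop}\label{diff}
As $h\to0$ in $\mathbb Y$, uniformly for $\rho\in\mathcal R(\tilde\psi+N\bv)$,
\begin{equation}\label{exp}
\|\mathcal A(\tilde U+h,\rho)-Lh\|_{\V'}+\big|J[\tilde U+h,\rho]-J[\tilde U,\tilde\rho]-J'h\big|=o(\|h\|_{H^1}).
\end{equation}
Moreover, $L:\V_Z\to\V'$ is a Fredholm operator.
\end{prop}
\textit{Proof.} Let $\sigma=H(\tilde\psi+\delta)-H(\tilde\psi)$ and $t=\|\delta\|_\infty$. The increment of the convective term is
$$B(H(\tilde\psi);h,V)+B(\sigma;\tilde U,V)+B(\sigma;h,V).$$
By Lemma \ref{jac}, the last term is $O(\|h\|_{H^1}^2)\|V\|_{H^1}$. We write the middle one by means of (\ref{jacid}). By (\ref{key}),
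$$\left|\int_\Omega(\sigma-\tilde\rho\delta)\rot\tilde U_i\cdot\nabla V_i\right|\le t\,\|e_t\nabla\tilde U\|\,\|\nabla V\|=o(t)\|V\|_{H^1}.$$
If $\tilde\psi_j\notin\Sigma$, then $\sigma_j=\eta(\tilde\psi_j)\delta_j+o(t)$. If $\tilde\psi_j\in\Sigma$, then $\sigma_j=\delta_j=0$ by the choice of $Z$.

The force term is covered by Lemma \ref{dens}, since $|\bF\cdot V|_*\le C\|V\|_{H^1}$. So is the density term of $J$, after expanding the square. All other terms are linear or quadratic. This proves (\ref{exp}).

The first four terms of $Q$ define an isomorphism $\V\to\V'$, whose restriction to $\V_Z$ is Fredholm. The two coupling terms and $B(H(\tilde\psi);h,\cdot)$ are bounded from $\V_Z$ to $L^{4/3}$, hence compact into $\V'$. The other terms of (\ref{L}) are bounded by $C\|\delta\|_{W^{1,8}}\|V\|_{H^1}$, and are compact as well.\fin

\subsection{Existence of Lagrange Multipliers and Adjoint Equations}
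Let ${\bf G}_1$ be the subspace of ${\bf H}^{1/2}_{00}(\Gamma_1)$ with zero flux through each component of $\Gamma$, and let $G_2=H^{1/2}_{00}(\Gamma_3)$. The trace map $\mathbb Y\to{\bf G}_1\times G_2$ has kernel $\V_Z$. It is onto, because the values on $Z$ of the stream function of a lifting can be corrected by a smooth function that vanishes near $\Gamma_D$ and is locally constant near $\Gamma_2$.

\begin{theorem}\label{Lagrange}
Let $\eta:\R\to[0,M]$ be a Borel function, and let $[\tilde U,\tilde\rho]$ be a local solution of (\ref{P}) that satisfies (T). Then there exist $\lambda_0\ge0$ and $\Lambda=[\bl,\phi]\in\V$, not both zero, and $\bxi\in{\bf G}_1'$, $\vartheta\in G_2'$, such that
\begin{align}
\langle Lh,\Lambda\rangle+\lambda_0J'_Uh+\langle\bxi,\bv|_{\Gamma_1}\rangle+\langle\vartheta,z|_\Gamma\rangle&=0&&\forall h=[\bv,z]\in\mathbb Y,\label{adj}\\
\lambda_0\beta_5(\tilde\bg_1,\bg_1-\tilde\bg_1)_\Gamma-\langle\bxi,\bg_1-\tilde\bg_1\rangle&\ge0&&\forall\bg_1\in\mathcal U_1,\label{vi1}\\
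\lambda_0\beta_6(\tilde g_2,g_2-\tilde g_2)_\Gamma-\langle\vartheta,g_2-\tilde g_2\rangle&\ge0&&\forall g_2\in\mathcal U_2.\label{vi2}
\end{align}
\end{theorem}
\textit{Proof.} Let $\mathcal C$ be the set of $h\in\mathbb Y$ for which the controls of $\tilde U+h$ belong to $\mathcal U_1\times\mathcal U_2$. It is convex, contains $0$, and satisfies $\mathcal C+\V_Z=\mathcal C$. Consider the convex cone
$$\mathcal K=\{[Lh,\,J'h+s]:\ h\in\R_+\mathcal C,\ s\ge0\}\subset\V'\times\R.$$

\emph{Step 1: $\mathcal K\ne\V'\times\R$.} Suppose the contrary. Then some $h_0\in\R_+\mathcal C$ has $Lh_0=0$ and $J'h_0\le-1$. Let $f_1,\dots,f_n$ be a basis of a complement of $L\V_Z$ in $\V'$, and choose $h_k^\pm\in\R_+\mathcal C$ with $Lh_k^\pm=\pm f_k$. Let $L_0:L\V_Z\to\V_Z$ be a bounded linear right inverse of $L$. For $y=y_0+\sum y_kf_k$ with $y_0\in L\V_Z$, put
$$Ry=L_0y_0+\sum_{k=1}^n(y_k^+h_k^++y_k^-h_k^-),\qquad y_k^\pm=\max\{\pm y_k,0\}.$$
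Then $LRy=y$ and $\|Ry\|_{H^1}\le C\|y\|_{\V'}$, and $R$ is weakly sequentially continuous.

Choose $\varepsilon>0$ such that $|J'Ry|\le1/2$ for $\|y\|_{\V'}\le\varepsilon$. For small $t>0$ and $\|y\|_{\V'}\le\varepsilon t$, the element $h(y)=[\bv(y),z(y)]=th_0+Ry$ belongs to $\mathcal C$ and has norm $O(t)$. Define
$$\Phi(y)=\{y-\mathcal A(\tilde U+h(y),\rho):\ \rho\in\mathcal R(\tilde\psi+N\bv(y))\}.$$
Since $Lh(y)=y$, the elements of $\Phi(y)$ have norm $o(t)$ by (\ref{exp}). Thus $\Phi$ maps the ball of radius $\varepsilon t$ into itself when $t$ is small. Its values are nonempty and convex, because $\mathcal A$ is affine in $\rho$. Its graph is weakly sequentially closed, by Lemma \ref{closed} and (\ref{weakB}).

Hence $\Phi$ has a fixed point $y$. This means that $[\tilde U+h(y),\rho]\in\mathcal S_{ad}$ for some $\rho$. By (\ref{exp}), the cost of this pair is at most $J[\tilde U,\tilde\rho]-t/2+o(t)$, which contradicts local optimality.

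\emph{Step 2: separation.} By Proposition \ref{diff}, $\mathcal M=\{[Lh,J'h]:h\in\V_Z\}$ is a closed subspace of finite codimension in $\V'\times\R$. Also $\mathcal K+\mathcal M=\mathcal K$. The image of $\mathcal K$ in the finite dimensional quotient is a proper convex cone, so it lies in a closed half-space through the origin. Thus there is a nonzero $[\Lambda,\lambda_0]\in\V\times\R$ with
\begin{equation}\label{sep}
\langle Lh,\Lambda\rangle+\lambda_0(J'h+s)\ge0\qquad\forall h\in\mathcal C,\ s\ge0.
\end{equation}
Taking $h=0$ gives $\lambda_0\ge0$. Taking $s=0$ and $\pm h\in\V_Z$ shows that the functional $h\mapsto\langle Lh,\Lambda\rangle+\lambda_0J'_Uh$ vanishes on $\V_Z$. It therefore factors through the trace map, which defines $\bxi$ and $\vartheta$ and gives (\ref{adj}). Inserting (\ref{adj}) in (\ref{sep}) and varying one control at a time, we obtain (\ref{vi1}) and (\ref{vi2}).\fin

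\begin{remark}
If $\eta\in C^1(\R)$, then $K=Z=\emptyset$. Apply (\ref{jacid}) with $\sigma=\eta(\tilde\psi)\delta$, for which $\rot\sigma=\eta'(\tilde\psi)\delta\,\tilde\bu+\tilde\rho\,\bv$. This turns (\ref{adj}) into the adjoint equations of \cite[Theorem 6]{MOV}, with test functions vanishing on $\Gamma_0$.
\end{remark}

\begin{remark}
For two fluids, let $\eta=\rho_-$ below a level $c$ and $\eta=\rho_+$ above it. If $Z_0=\emptyset$ and $\tilde\psi$ is $C^1$ near $K$, the divergence theorem gives
$$P_\eta(\delta,F)=(\rho_+-\rho_-)\int_{K}\frac{\delta F}{|\tilde\bu|}\,ds.$$
So the adjoint equation has a source on the interface. In general, the restriction $N\bv=0$ on $Z$ amounts to one further scalar multiplier for each point of $Z$.
\end{remark}

\subsection{Optimality System}
To exclude $\lambda_0=0$ we need the following result. Its proof uses Carleman's inequality for $\bar\partial$ (see \cite[Chapter 15]{Hor}), with a weight adapted to the unbounded coefficient.

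\begin{lemma}\label{uc}
Let $O\subset\R^2$ be open and connected, and let $a\in L^8_{\rm loc}(O)$ and $b\in L^2_{\rm loc}(O)$. Suppose that $\Lambda=[\bl,\phi]\in H^1_{\rm loc}(O)^3$ satisfies
$$\dv\bl=0,\qquad\Delta\rot\bl=\dv G+k_1,\qquad\Delta\phi=k_2,$$
where, with $Y=|\Lambda|+|\nabla\Lambda|$,
$$|G|+|k_2|\le aY,\qquad|k_1|\le bY.$$
If $\Lambda$ vanishes on a nonempty open subset of $O$, then $\Lambda=0$.
\end{lemma}
\textit{Proof.} Put $\zeta=\rot\bl$, so that $\Delta\bl=-\rot\zeta$. Locally we have $G,k_2\in L^{8/5}$ and $k_1\in L^1\subset W^{-1,8/5}$. Hence $\Lambda\in W^{2,8/5}_{\rm loc}\subset W^{1,8}_{\rm loc}$. Then $G,k_2\in L^4_{\rm loc}$ and $k_1\in L^{8/5}_{\rm loc}$, and so $\Lambda\in H^2_{\rm loc}$.

\emph{Step 1: geometry and weight.} Let $D_0=\{|x|<1/8\}$ and $\varphi_0=-x_2+2x_2^2-x_1^2$. The function $\varphi_0$ is negative at the nonzero points of $\overline{D_0}\cap\{x_2\ge0\}$. So there are $c,\gamma\in(0,1)$ such that
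$$\varphi_0\le-3c\ \mbox{ on }\ \Pi\cap\{1/16\le|x|\le1/8\},\qquad\mbox{where }\Pi=\{x_2\ge-\gamma|x_1|\}.$$
The cone $\Pi_0=\{x_2>|x_1|\}$ satisfies $\Pi+\Pi_0\subset\Pi$. For unit vectors $e\in\Pi_0$ we have $e\cdot\nabla\varphi_0\le-1/(4\sqrt2)$ in $D_0$.

Suppose $\Lambda\ne0$. Then some closed disc in $O$ meets $\supp\Lambda$, but only along its boundary. After a rigid motion, $0\in\supp\Lambda$ and $\supp\Lambda\subset\Pi$ near $0$. For $r\le1$, the function $\Lambda(rx)$ satisfies the hypotheses with coefficients $ra(rx)$ and $r^2b(rx)$. Given $\varepsilon\in(0,1)$, we may therefore assume that
$$\overline{D_0}\subset O,\qquad D_0\cap\supp\Lambda\subset\Pi,\qquad\|a\|_{L^8(D_0)}+\|b\|_{L^2(D_0)}\le\varepsilon.$$

Let $\varphi_1$ be the Newtonian potential of $\varepsilon^{-1}a^2{\bf 1}_{D_0}$. Its norms in $W^{2,4}(D_0)$ and $C^1(\overline{D_0})$ are at most $C\varepsilon$. Put $\varphi=\varphi_0+\varphi_1$ and $m=\Delta\varphi=2+a^2/\varepsilon$. For small $\varepsilon$ we have $\varphi(0)>-c$ and
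\begin{equation}\label{phi}
\varphi\le-2c\ \mbox{ on }\Pi\cap\{1/16\le|x|\le1/8\},\qquad e\cdot\nabla\varphi\le-\tfrac18\ \mbox{ in }D_0
\end{equation}
for all unit $e\in\Pi_0$. For $\tau\ge1$ write $|y|_q=\|e^{\tau\varphi}y\|_{L^q(D_0)}$. Below, $C$ does not depend on $\varepsilon$ or $\tau$. The constants implied by $O(\cdot)$ do not depend on $\tau$.

\emph{Step 2: Carleman inequality.} Let $y\in H^1_0(D_0;\mathbb C)$ and $f=e^{\tau\varphi}y$. Integration by parts gives
$$|\bar\partial y|_2^2=\int|\bar\partial f-\tau f\bar\partial\varphi|^2=\int|\partial f+\tau f\partial\varphi|^2+\frac\tau2\int m|f|^2.$$
Thus $\tau^{1/2}|\sqrt m\,y|_2\le C|\bar\partial y|_2$. Consequently
$$\|\nabla f\|_{L^2}=2\|\bar\partial f\|_{L^2}\le2|\bar\partial y|_2+C\tau|y|_2\le C\tau^{1/2}|\bar\partial y|_2.$$
With Ladyzhenskaya's inequality $\|f\|_{L^4}^2\le C\|f\|_{L^2}\|\nabla f\|_{L^2}$, we also get $|y|_4\le C|\bar\partial y|_2$.

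Now let $y\in H^1(D_0;\mathbb C)$ vanish outside $\Pi$. Apply these bounds to the product of $y$ and a cutoff function equal to $1$ for $|x|\le1/16$. By (\ref{phi}),
\begin{equation}\label{carl}
\tau^{1/2}|\sqrt m\,y|_2+|y|_4+\tau^{-1/2}|\nabla y|_2\le C|\bar\partial y|_2+O(\tau^{1/2}e^{-2c\tau}).
\end{equation}

\emph{Step 3: reduction to first order.} The field $E(x)=\frac2\pi\frac x{|x|^2}{\bf 1}_{\Pi_0}(x)$ is a fundamental solution of the divergence operator. So $G_1=E*(k_1{\bf 1}_{D_0})$ satisfies $\dv G_1=k_1$ in $D_0$ and vanishes outside $\Pi$.

By (\ref{phi}), $\varphi(x)\le\varphi(x')-|x-x'|/8$ when $x,x'\in D_0$ and $x-x'\in\Pi_0$. The kernel $|x|^{-1}e^{-\tau|x|/8}$ has norm $C\tau^{-1/2}$ in $L^{4/3}(\R^2)$. Young's inequality therefore gives
\begin{equation}\label{G1}
\tau^{1/2}|G_1|_2\le C|k_1|_{4/3}\le C\varepsilon|Y|_4.
\end{equation}
The field $\nabla\zeta-G-G_1$ is solenoidal in $D_0$ and vanishes on the connected set $D_0\setminus\Pi$. It thus equals $\rot\varpi$ for some $\varpi\in H^1(D_0)$ vanishing outside $\Pi$. The function $W=\zeta+i\varpi$ satisfies
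$$2|\bar\partial W|=|G+G_1|,\qquad|\Delta\bl|\le|\nabla W|.$$

\emph{Step 4: absorption.} Put $\mathcal E=\tau^{1/2}|\sqrt m\,Y|_2+|Y|_4$. Apply (\ref{carl}) to the components $\Lambda_i$ and to $\partial\Lambda_i$. This gives
$$\mathcal E\le C|\Delta\Lambda|_2+O(\tau^{1/2}e^{-2c\tau}).$$
Next apply (\ref{carl}) to $W$, and use (\ref{G1}) and $|a|\le\sqrt{\varepsilon m}$. We find
$$|\Delta\Lambda|_2\le C\tau^{1/2}(|G|_2+|G_1|_2+|k_2|_2)+O(\tau e^{-2c\tau})\le C\sqrt\varepsilon\,\mathcal E+O(\tau e^{-2c\tau}).$$
For $\varepsilon$ small enough, $\mathcal E=O(\tau e^{-2c\tau})$. Since $\varphi>-c$ near the origin, letting $\tau\to\infty$ shows that $\Lambda=0$ there. This contradicts $0\in\supp\Lambda$.\fin

We say that the controls are \emph{free on an arc} if there is an open disc $\mathcal D$, centred on $\Gamma_1$ and with $\overline{\mathcal D}\cap\Gamma\subset\Gamma_1$, such that for all $\delta,z\in C^\infty_c(\mathcal D)$,
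\begin{equation}\label{free}
[\tilde\bg_1+t\rot\delta|_\Gamma,\ \tilde g_2+tz|_\Gamma]\in\mathcal U_1\times\mathcal U_2\qquad\mbox{when $|t|$ is small enough.}
\end{equation}
These variations carry no net flux. The property holds, for example, if the controls are subject only to the flux condition and to pointwise bounds, and $[\tilde\bg_1,\tilde g_2]$ stays uniformly away from those bounds on some arc of $\Gamma_1$.

\begin{theorem}\label{normal}
Under the hypotheses of Theorem \ref{Lagrange}, suppose that the controls are free on an arc. Then every multiplier in that theorem has $\lambda_0>0$, and there is exactly one $[\Lambda,\bxi,\vartheta]$ that satisfies (\ref{adj})--(\ref{vi2}) with $\lambda_0=1$.
\end{theorem}
\textit{Proof.} The set $O=(\Omega\cup\mathcal D)\setminus Z_0$ is open and connected. For $\delta,z\in C_c^\infty(O)$, the restriction to $\Omega$ of $h=[\rot\delta,z]$ lies in $\mathbb Y$ and has stream function $\delta$. By (\ref{free}), we may use both $th$ and $-th$ in (\ref{adj})--(\ref{vi2}). Hence $\langle Lh,\Lambda\rangle+\lambda_0J'h=0$. We claim that
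\begin{equation}\label{hom}
\Lambda\in\V\ \mbox{ and }\ \langle Lh,\Lambda\rangle=0\mbox{ for all such }h\quad\Longrightarrow\quad\Lambda=0.
\end{equation}

Extend $\Lambda$ by zero to $\mathcal D\setminus\Omega$. Since $\Lambda=0$ on $\Gamma_1$, the extension belongs to $H^1(O)$, and $\dv\bl=0$ in $O$. Extend the coefficients in (\ref{L}) by zero as well. For $\bv=\rot\delta$ we have
$$2(D(\bv),D(\bl))=-\int_O\Delta\delta\,\rot\bl,\qquad B(H(\tilde\psi);h,\Lambda)=-\int_O\tilde\rho\,(\tilde\bu\cdot\nabla\Lambda_i)h_i,$$
and the terms on $\Gamma_2$ vanish. Put $F=\bF\cdot\Lambda$. Taking first $z=0$ and then $\delta=0$, we obtain in $O$
\begin{align*}
\mu_1\Delta\rot\bl={}&2\mu_r\Delta\phi-\rot\big(\tilde\rho(\tilde\bu\cdot\nabla)\bl\big)-\dv(\tilde\rho FX)\\
&+\tilde\rho\rot\tilde U_i\cdot\nabla\Lambda_i+\tilde\rho\dv(FX)-(1-\chi)\eta'(\tilde\psi)F,\\
\mu_2\Delta\phi={}&4\mu_r\phi-2\mu_r\rot\bl-\tilde\rho\,\tilde\bu\cdot\nabla\phi.
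\end{align*}
This system has the form required in Lemma \ref{uc}, with
$$a=C(1+|\tilde\bu|+|X|)\in L^8_{\rm loc}(O),\qquad b=C(|\nabla\tilde U|+|\bF|+|X|+|\nabla X|)\in L^2_{\rm loc}(O).$$
As $\Lambda=0$ on $\mathcal D\setminus\overline\Omega$, the claim (\ref{hom}) follows.

If $\lambda_0=0$, then (\ref{hom}) gives $\Lambda=0$, which is excluded. So we may normalize $\lambda_0=1$. Applying (\ref{hom}) to the difference of two adjoint states shows that $\Lambda$ is unique, and (\ref{adj}) then determines $\bxi$ and $\vartheta$.\fin

We end with two cases in which nothing has to be checked on the optimal state.

\begin{corol}
Assume (\ref{coer}); for instance, let the viscosities be arbitrary and let $\Gamma_2$ be empty or bound convex obstacles. Let $\beta_5,\beta_6>0$, and let the controls be subject only to the flux condition. Suppose that either
\begin{enumerate}
\item[(i)] $\eta$ is bounded, nonnegative and $C^1$; or
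\item[(ii)] $\eta$ is any bounded nonnegative Borel function, $\bF=0$ and $\beta_4=0$.
\end{enumerate}
Then, for data of any size, problem (\ref{P}) has a solution, and every local solution satisfies (\ref{adj})--(\ref{vi2}) with $\lambda_0=1$ and unique multipliers.
\end{corol}
\textit{Proof.} In both cases $K=\emptyset$, and (\ref{free}) holds. Apply Theorems \ref{optimal}, \ref{Lagrange} and \ref{normal}.\fin

\begin{thebibliography}{99}
\bibitem{BT} M. Badra, T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, ESAIM Control Optim. Calc. Var. 20 (2014), 924--956.
\bibitem{Bar} E. S. Baranovskii, E. Lenes, E. Mallea-Zepeda, J. Rodr\'iguez, L. V\'asquez, Control problem related to 2D Stokes equations with variable density and viscosity, Symmetry 13 (2021), 2050.
\bibitem{Eringen} A. C. Eringen, Theory of micropolar fluids, J. Math. Mech. 16 (1966), 1--18.
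\bibitem{FL} C. Fabre, G. Lebeau, Prolongement unique des solutions de l'\'equation de Stokes, Comm. Partial Differential Equations 21 (1996), 573--596.
\bibitem{Fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, Proc. Nat. Acad. Sci. USA 38 (1952), 121--126.
\bibitem{Frolov} N. N. Frolov, On the solvability of a boundary value problem of the motion of a nonhomogeneous fluid, Math. Notes 53 (1993), 650--656.
\bibitem{Fursikov} A. V. Fursikov, Optimal Control of Distributed Systems. Theory and Applications, Amer. Math. Soc., 2000.
\bibitem{Galdi} G. P. Galdi, An Introduction to the Mathematical Theory of the Navier--Stokes Equations, 2nd ed., Springer, 2011.
\bibitem{Gris} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.
\bibitem{Halkin} H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974), 229--236.
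\bibitem{HeLiao} Z. He, X. Liao, Solvability of the two-dimensional stationary incompressible inhomogeneous Navier--Stokes equations with variable viscosity coefficient, arXiv:2005.13277.
\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators II, Springer, 1983.
\bibitem{Ill} A. A. Illarionov, Optimal boundary control of steady-state flow of a viscous inhomogeneous incompressible fluid, Math. Notes 69 (2001), 614--624.
\bibitem{KPR} M. V. Korobkov, K. Pileckas, R. Russo, Solution of Leray's problem for stationary Navier--Stokes equations in plane and axially symmetric spatial domains, Ann. of Math. 181 (2015), 769--807.
\bibitem{Luk} G. \L ukaszewicz, Micropolar Fluids. Theory and Applications, Birkh\"auser, 1999.
\bibitem{MOV} E. Mallea-Zepeda, E. Ortega-Torres, \'E. J. Villamizar-Roa, An optimal control problem for the steady nonhomogeneous asymmetric fluids, arXiv:1706.03290.
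\bibitem{MM} M. Marcus, V. J. Mizel, Absolute continuity on tracks and mappings of Sobolev spaces, Arch. Rational Mech. Anal. 45 (1972), 294--320.
\bibitem{Santos} M. M. Santos, Stationary solution of the Navier--Stokes equations in a 2d bounded domain for incompressible flow with discontinuous density, Z. Angew. Math. Phys. 53 (2002), 661--675.
\bibitem{Vit} F. Vitoriano e Silva, On the steady viscous flow of a nonhomogeneous asymmetric fluid, arXiv:1108.0397.
\end{thebibliography}
\end{document}
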